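\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\cL}{\mathcal L}
\newcommand{\tL}{\widetilde{\mathcal L}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\ee}{\mathsf e}
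\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}

\title[Rate-optimal inference for block-generator coefficients]{Rate-Optimal Inference for Block-Generator Coefficients of Switching Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The short-time behavior of the semigroup blocks of a switching diffusion is described by a hierarchy of block-generator coefficients. For $n$ observations at mesh $\Delta$, the known central limit theorem for the second coefficient requires $n\Delta^3\to\infty$, and its standard error always exceeds both $\Delta$ and $(n\Delta)^{-1/4}$ in order. We remove these restrictions and treat every order $k$. Local-polynomial fits of overlapping differences are inserted into the backward equation, at time zero for fine meshes and after a delay for coarse ones. The estimators have Gaussian limits with explicit, consistently estimable variances. For locally elliptic models of noninteger H\"older smoothness $\beta>\max\{2,2k-2\}$, they attain the rate
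\[
\max\bigl\{(n\Delta)^{-1/(2\beta+d)},\,(\Delta/n)^{1/(2\beta+d+4)}\bigr\}^{\beta-2k+2}
\]
along every polynomially shrinking mesh with $n\Delta\to\infty$. This rate is minimax for probes that do not vanish at the design point. The fine-mesh theory needs no ellipticity. For centered off-diagonal probes, where the earlier limit is degenerate, we obtain a nondegenerate limit and a faster minimax rate.
\end{abstract}
\maketitle

\section{Introduction}

Many models in control, finance, and ecology couple a continuously moving state with a finite set of operating regimes. In a hybrid switching diffusion \cite{yinzhu}, the state $X_t\in\R^d$ and the regime $\Lambda_t$ obey
\begin{equation}\label{eq:model}
\begin{aligned}
&dX_t=b(X_t,\Lambda_t)\,dt+\sigma(X_t,\Lambda_t)\,dW_t,\\
&\Lambda\text{ jumps from $i$ to $j\ne i$ at rate }q_{ij}(X_t).
\end{aligned}
\end{equation}
Forecasts that distinguish the initial and terminal regimes are expressed by the semigroup blocks
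\[
P_t^{ij}g(x):=\E\bigl[g(X_t)\one_{\{\Lambda_t=j\}}\mid X_0=x,\Lambda_0=i\bigr].
\]
The coefficient of $t^k/k!$ in their short-time expansion is the block-generator coefficient $A_k^{ij}g(x)$. The first coefficients determine $b$, $a=\sigma\sigma^\top$, and $q$. The second, also written $C_{ij}g$, contains interactions such as $(\nabla q_{ij})^\top a(\cdot,i)\nabla g$. We study pointwise inference on $A_k^{ij}g(x)$ when state and regime are observed at times $0,\Delta,\ldots,T=n\Delta$.

This problem was introduced by Cheng \cite{cheng}, whose results are, to our knowledge, the best available. His Theorem~5.8 smooths nonoverlapping second differences by local polynomials of degree $p$ and bandwidth $h$. It gives a Gaussian limit for $C_{ij}g(x)$ with normalization $(n\Delta^3h^d)^{1/2}$ when
\begin{equation}\label{eq:old}
n\Delta^3h^d\to\infty,\qquad (n\Delta^3h^d)^{1/2}(\Delta+h^{p+1})\to0 .
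\end{equation}
These conditions exclude all meshes $\Delta\le n^{-1/3}$. They also force the standard error to be of larger order than $\Delta+T^{-1/4}$, however smooth the model is. For $k\ge3$ only consistency is proved in \cite{cheng}, and no lower bound is given.

For ordinary diffusions, kernel estimators of the drift and diffusion coefficients were analyzed by Bandi and Phillips \cite{bp}. Stanton \cite{stanton} proposed higher-order forward differences to reduce the temporal bias, and Fan and Zhang \cite{fz} found that they inflate the variance. Kessler \cite{kessler} handled arbitrary polynomially shrinking meshes in parametric models. At a fixed mesh, coefficient recovery is ill posed, as shown by Gobet, Hoffmann, and Rei\ss{} \cite{ghr}; see Nickl \cite{nickl} for several dimensions. Chorowski \cite{chorowski} constructed a scalar volatility estimator that is optimal at both high and low frequency. These works concern neither switching nor iterates of the generator.

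We keep three devices from \cite{cheng}: localized polynomial probes, differencing before smoothing, and a localized covariance bound. We combine them with Stanton's differences and with the principle, used for elliptic equations by Bal and Uhlmann \cite{bu}, that sufficiently many solutions determine the coefficients through a linear system. Only one time derivative is estimated, and all further derivatives are spatial. This suffices when $\Delta=O(h^2)$. When $\Delta\gg h^2$, a difference taken at time zero is too biased. We then delay it by a growing number of steps, after which the semigroup is smoother in time. A delay increases the noise. To offset this, we split the delayed semigroup into its first step and a remainder, and show that the remainder can be fitted with a larger bandwidth.

The resulting central limit theorems hold at every order $k$, with normalizations
\[
(Th^{d+4k-4})^{1/2}\quad\text{if }\Delta=O(h^2),
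\qquad
(nh^{d+4k}/\Delta)^{1/2}\quad\text{if }\Delta/h^2\to\infty ,
\]
and both can be studentized. A lower bound shows that the optimized rates cannot be improved. For smooth elliptic models, the error is $\Op(T^{-1/2+\epsilon})$ for any prescribed $\epsilon>0$, along any polynomially shrinking mesh with $T\to\infty$. For off-diagonal blocks with $g(x)=0$ and $k\ge2$, both normalizations gain a factor $h^{-1}$.

Sections~\ref{sec:model} and~\ref{sec:ass} contain the setting and preliminary expansions, and Section~\ref{sec:lp} treats the local-polynomial fits. The central limit theorems are in Section~\ref{sec:rec} and the minimax theorem is in Section~\ref{sec:minimax}. An example and a discussion follow. The appendix states the standard results that we use.

\section{Model and observation scheme}\label{sec:model}

We write $\|\cdot\|_0$ for the supremum norm. For $\lambda>0$, $C^\lambda$ consists of the functions with bounded derivatives through order $r=\lceil\lambda\rceil-1$ whose derivatives of order $r$ are $(\lambda-r)$-H\"older, and $\|\cdot\|_\lambda$ is its norm. Norms are maximized over regimes and vector components. An estimator is zero whenever an inverse in its definition does not exist.

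\subsection*{Hybrid switching diffusion}
Let $S=\{1,\ldots,m\}$, $m\ge2$, and $E=\R^d\times S$. Denote by $P_t$ the semigroup of \eqref{eq:model}, and put $q_{ii}=-\sum_{\ell\ne i}q_{i\ell}$. The generator is
\[
\cL\phi(y,i)=b(y,i)^\top\nabla\phi(y,i)+\tfrac12\operatorname{tr}\{a(y,i)\nabla^2\phi(y,i)\}+\sum_{\ell\in S}q_{i\ell}(y)\phi(y,\ell).
\]
Its carr\'e du champ $\Gamma\phi:=\cL(\phi^2)-2\phi\cL\phi$ is
\[
\Gamma\phi(y,i)=\nabla\phi(y,i)^\top a(y,i)\nabla\phi(y,i)+\sum_{\ell\ne i}q_{i\ell}(y)\{\phi(y,\ell)-\phi(y,i)\}^2 .
\]

\subsection*{Observation scheme}
The data are $Z_s=(Y_s,I_s):=(X_{s\Delta},\Lambda_{s\Delta})$, $0\le s\le n$, and $\cG_s:=\sigma(Z_0,\ldots,Z_s)$. The mesh $\Delta$ and bandwidth $h$ depend on $n$. We put $T=n\Delta$ and $\rho=\Delta/h^2$, and always assume
\[
\Delta\to0,\qquad h\to0,\qquad Th^d\to\infty .
\]

\subsection*{Block-generator coefficients}
Fix $x\in\R^d$, regimes $i,j$, an order $k\ge1$, and a probe $g$ that is $2k$ times continuously differentiable near $x$. With $f(y,\ell):=g(y)\one_{\{\ell=j\}}$, the target is
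\[
A_k:=A_k^{ij}g(x)=\cL^kf(x,i).
\]
It depends on $g$ only near $x$, so $g\equiv1$ is allowed.

\section{Assumptions and preliminaries}\label{sec:ass}

Let $U_r$ be the open ball of radius $r$ around $x$. Fix $r_0>0$, $C_0<\infty$, and
\[
\beta>\max\{2,\,2k-2\}.
\]

\begin{assumption}[Coefficient regularity]\label{A1}
The functions $b$, $\sigma$, and $q_{\ell\ell'}$ are globally Lipschitz, and the rates are bounded. On $U_{3r_0}$, the $C^\beta$ norms of $a$, $b$, and $q_{\ell\ell'}$ are at most $C_0$.
\end{assumption}

\begin{assumption}[Exponential ergodicity]\label{A2}
The process starts from an invariant law $\nu$. There is $V:E\to[1,\infty)$, with $\nu(V)\le C_0$ and $V\le C_0$ on $U_{3r_0}\times S$, such that
\[
|P_t\phi(z)-\nu(\phi)|\le C_0e^{-t/C_0}V(z)\qquad\text{for all }|\phi|\le V,\ z\in E,\ t\ge0 .
\]
\end{assumption}

\begin{assumption}[Local stationary design]\label{A3}
On $U_{3r_0}$, each $\nu(\cdot\times\{\ell\})$ has a continuous density $\varpi_\ell$ with values in $[1/C_0,C_0]$.
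\end{assumption}

These three assumptions are in force throughout. The first gives a unique nonexplosive strong Markov solution \cite[Ch.~2]{yinzhu}. The hypotheses of \cite[Theorem~5.8]{cheng} imply all three with $\beta=6$. The next assumption is used only where stated.

\begin{assumption}[Local ellipticity]\label{A4}
On $U_{3r_0}\times S$, $a\ge C_0^{-1}\Id$.
\end{assumption}

Constants in $\lesssim$, $O$, and $\Op$ may depend on $g$, $k$, and the fixed tuning choices, but depend on the model only through $(d,m,\beta,r_0,C_0)$. Thus the $\Op$ bounds are uniform over models. Limits in distribution refer to a fixed model.

\subsection*{Primitive coefficients and probes}
For $\phi:E\to\R$, let $J\phi(y,\ell)$ be the column vector with entries $\partial^\alpha\phi(y,\ell)$, $1\le|\alpha|\le2$, and $\phi(y,\ell')$, $\ell'\in S$. Then
\[
\cL\phi=\theta J\phi ,
\]
where the row vector $\theta(y,\ell)$ lists $b_r$, $a_{rr}/2$, $a_{rr'}$ for $r<r'$, and $q_{\ell\ell'}$ for $\ell'\in S$. For any other row field $\vartheta$, put $\cL_\vartheta:=\vartheta J$.

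Choose $\chi\in C_c^\infty(U_{3r_0})$ with $0\le\chi\le1$ and $\chi=1$ on $U_{2r_0}$. Let $F$ be the row vector of probes
\[
F^\alpha(y,\ell)=\chi(y)\frac{(y-x)^\alpha}{\alpha!}\quad(1\le|\alpha|\le2),
\qquad
F^{\ell'}(y,\ell)=\chi(y)\one_{\{\ell=\ell'\}}\quad(\ell'\in S).
\]
Then $JF$ is a square matrix, and $JF(x,\ell)=\Id$ for every $\ell$.

Errors will be measured by the scaled seminorms
\[
|\phi|^{(\ell)}_{r,h}:=\max_{|\alpha|\le r}h^{|\alpha|}|\partial^\alpha\phi(x,\ell)|,
\qquad
|\phi|_{r,h}:=\max_{\ell\in S}|\phi|^{(\ell)}_{r,h}.
\]
By Leibniz' rule they are submultiplicative up to a constant independent of $h$. The Neumann series therefore gives, for matrix functions $\Phi$,
\begin{equation}\label{eq:neumann}
|\Phi^{-1}-\Id|_{r,h}\lesssim|\Phi-\Id|_{r,h}
\end{equation}
whenever the right side is sufficiently small.

\subsection*{Leading part of the $k$-th coefficient}
Put $\cA_\ell:=\frac12\operatorname{tr}\{a(x,\ell)\nabla^2\}$, and let $\cA$ act as $\cA_\ell$ in regime $\ell$. Call the target \emph{centered} if $k\ge2$, $i\ne j$, and $g(x)=0$, and \emph{ordinary} otherwise. Define an integer $\kappa$, a homogeneous constant-coefficient operator $\cP$ of order $\kappa$, and a column vector $\ee$ by
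\[
\begin{array}{llll}
\text{ordinary:}&\kappa=2k-2,&\cP=\cA_i^{k-1},&\ee=Jf(x,i);\\[1mm]
\text{centered:}&\kappa=2k-3,&\cP=(k-1)\{a(x,i)\nabla g(x)\}^\top\nabla\cA_i^{k-2},&\ee=JF^j(x,i).
\end{array}
\]
The scalar probe $F\ee$ satisfies $J(F\ee)(x,i)=\ee$. Hence
\begin{equation}\label{eq:gamma}
\gamma:=\Gamma(F\ee)(x,i)=
\begin{cases}
\nabla g(x)^\top a(x,i)\nabla g(x)-q_{ii}(x)g(x)^2,&i=j,\\
q_{ij}(x)g(x)^2,&i\ne j,\text{ ordinary},\\
q_{ij}(x),&\text{centered}.
\end{cases}
\end{equation}
For an ordinary target, $\gamma$ is the infinitesimal variance $\gamma_{ij,g}(x)$ of \cite{cheng}.

\begin{lemma}[Plug-in linearization]\label{lem:plug}
Let $\vartheta$ be $2k-2$ times continuously differentiable near $x$. If $h\le1$ and $\varepsilon:=|\vartheta-\theta|_{2k-2,h}\le1$, then
\[
\bigl|\cL_\vartheta^kf(x,i)-A_k-\cP\{(\vartheta-\theta)\ee\}(x,i)\bigr|\lesssim h^{-\kappa}\varepsilon(h+\varepsilon).
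\]
\end{lemma}

\begin{proof}
For $r\le2k-2$ we have $|\vartheta-\theta(x,\cdot)|_{r,h}\lesssim h+\varepsilon$. Regimes are coupled only through terms of order zero, so Leibniz' rule gives
\begin{equation}\label{eq:freeze}
\begin{aligned}
h^2|(\cL_\vartheta-\cA)\phi|^{(\ell)}_{r,h}&\lesssim(h+\varepsilon)|\phi|^{(\ell)}_{r+2,h}+h^2|\phi|_{r,h},\\
h^2|\cA\phi|^{(\ell)}_{r,h}&\lesssim|\phi|^{(\ell)}_{r+2,h}.
\end{aligned}
\end{equation}
Consider the identity
\[
\cL_\vartheta^kf-\cL^kf=\sum_{r=0}^{k-1}\cL_\vartheta^{k-1-r}\{(\vartheta-\theta)J\cL^rf\}.
\]
The derivatives of $J\cL^rf$ at $x$ are bounded through order $2(k-1-r)$. By \eqref{eq:freeze}, each term with $r\ge1$ is therefore $O(h^{4-2k}\varepsilon)$ at $(x,i)$, and $h^{4-2k}\le h^{1-\kappa}$.

For $r=0$, put $\phi=(\vartheta-\theta)Jf$. Then
\[
|\phi|_{2k-2,h}\lesssim\varepsilon,\qquad |\phi|^{(i)}_{2k-2,h}\lesssim h^{2k-2-\kappa}\varepsilon .
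\]
For a centered target, the second bound holds because the only nonzero entry of $Jf(\cdot,i)$ is $g$, which vanishes at $x$. Replacing the factors $\cL_\vartheta$ by $\cA$ one at a time and using \eqref{eq:freeze}, we get
\[
|(\cL_\vartheta^{k-1}-\cA^{k-1})\phi(x,i)|
\lesssim h^{2-2k}\bigl\{(h+\varepsilon)|\phi|^{(i)}_{2k-2,h}+h^2|\phi|_{2k-2,h}\bigr\}
\lesssim h^{-\kappa}\varepsilon(h+\varepsilon).
\]
Finally, expand $\cA_i^{k-1}\phi(x,i)$ by Leibniz' rule. The terms with $\kappa$ derivatives on $\vartheta-\theta$ sum to $\cP\{(\vartheta-\theta)\ee\}(x,i)$. A term with more derivatives occurs only in the centered case, and carries the factor $g(x)=0$. The remaining terms are $O(h^{1-\kappa}\varepsilon)$.
\end{proof}

\subsection*{Short-time moments}
Put $l=\lceil\beta/2\rceil$ and $\lambda_0=\beta+2-2l\in(0,2]$. For $\omega\in C^{\lambda_0}$, let $\omega_t$ be its convolution with a fixed even, compactly supported mollifier at scale $\sqrt t\le1$. Then
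\begin{equation}\label{eq:moll}
\|\omega-\omega_t\|_0+t\|\omega_t\|_2\lesssim t^{\lambda_0/2}\|\omega\|_{\lambda_0}.
\end{equation}

\begin{lemma}[Short-time moments]\label{lem:short}
Fix $\phi\in C_c^\infty(U_{3r_0}\times S)$. Uniformly in $z\in E$, as $t\downarrow0$,
\begin{equation}\label{eq:taylor}
P_t\phi(z)=\sum_{r=0}^l\frac{t^r}{r!}\cL^r\phi(z)+O(t^{1+\beta/2}).
\end{equation}
Moreover, both $\E_z[\{\phi(X_t,\Lambda_t)-\phi(z)\}^2]$ and $\Var_z\phi(X_t,\Lambda_t)$ equal $t\Gamma\phi(z)+O(t^2)$.
\end{lemma}

\begin{proof}
For $1\le r\le l$, the function $\cL^r\phi$ belongs to $C^{\beta+2-2r}$ and has compact support in $U_{3r_0}\times S$. With $\omega=\cL^l\phi$, repeated use of Dynkin's formula shows that the remainder in \eqref{eq:taylor} is
\[
\int_0^t\frac{(t-t')^{l-1}}{(l-1)!}(P_{t'}\omega-\omega)\,dt'.
\]
For small $t$, Dynkin's formula and \eqref{eq:moll} give
\[
\|P_t\omega-\omega\|_0\le2\|\omega-\omega_t\|_0+t\|\cL\omega_t\|_0\lesssim t^{\lambda_0/2}.
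\]
This proves \eqref{eq:taylor}, since $l+\lambda_0/2=1+\beta/2$. The last assertion follows by applying \eqref{eq:taylor} to $\phi$ and $\phi^2$.
\end{proof}

\section{Local-polynomial estimation with overlapping responses}\label{sec:lp}

Let $K$ be a continuous probability density supported in the unit ball. Fix an integer $p\ge\beta+2$, and let $\psi(u)=(u^\alpha)_{|\alpha|\le p}$, with the constant monomial first. The matrix $\Sigma=\int K\psi\psi^\top$ is positive definite. We use the starting indices $0\le s<N$, where $N/n\to1$. For a bandwidth $\eta\in[h,r_0]$ and responses $D_s$, put $u_s=(Y_s-x)/\eta$ and
\begin{align*}
\widehat\Sigma_{\ell,\eta}&:=\frac1{N\eta^d}\sum_{s<N}K(u_s)\one_{\{I_s=\ell\}}\psi(u_s)\psi(u_s)^\top,\\
\cS_\eta[D_s](y,\ell)&:=\psi\Bigl(\frac{y-x}\eta\Bigr)^{\!\top}\widehat\Sigma_{\ell,\eta}^{-1}\frac1{N\eta^d}\sum_{s<N}K(u_s)\one_{\{I_s=\ell\}}\psi(u_s)D_s .
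\end{align*}
Thus $\cS_\eta[D_s]$ is the whole fitted polynomial in each regime, and $s$ is a dummy index in this notation. A polynomial on $E$ will mean a polynomial of degree at most $p$ in each regime.

\begin{lemma}[Localized averages]\label{lem:avg}
Let $\Phi_s=\Phi(Z_s,\ldots,Z_{s+L})$, $L\ge1$, vanish unless $Y_s\in U_\eta$. Both $\Phi$ and $L$ may depend on $n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\Var(\Phi_s\mid\cG_s)\le B$, then
\[
\frac1{N\eta^d}\sum_{s<N}\{\Phi_s-\E[\Phi_s\mid\cG_s]\}=\Op\bigl(\{LB/(n\eta^d)\}^{1/2}\bigr).
\]
\item If $L$ and $\Phi$ are uniformly bounded, then
\[
\frac1{N\eta^d}\sum_{s<N}(\Phi_s-\E\Phi_s)=\Op\bigl((T\eta^d)^{-1/2}\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), each summand has second moment $O(B\eta^d)$, and summands whose indices differ by at least $L$ are orthogonal. The sum thus has second moment $O(NLB\eta^d)$.

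For (ii), part (i) allows us to replace $\Phi_s$ by $\phi(Z_s):=\E[\Phi_s\mid\cG_s]$. As in \cite[Lemma~5.1]{cheng}, Assumptions~\ref{A2} and~\ref{A3} give
\[
|\operatorname{Cov}(\phi(Z_0),\phi(Z_r))|=|\E[\phi(Z_0)\{P_{r\Delta}\phi(Z_0)-\nu(\phi)\}]|\lesssim\eta^de^{-r\Delta/C_0}.
\]
Summation over $r$ bounds the variance of the average by a multiple of $(T\eta^d)^{-1}$.
\end{proof}

We have $\E\widehat\Sigma_{\ell,\eta}=\int K(u)\psi(u)\psi(u)^\top\varpi_\ell(x+\eta u)\,du$. By part (ii), the design matrices are invertible with probability tending to one, and
\begin{equation}\label{eq:design}
\widehat\Sigma_{\ell,\eta}=\Op(1),\qquad\widehat\Sigma_{\ell,\eta}^{-1}=\Op(1),\qquad
\widehat\Sigma_{\ell,h}\xrightarrow{\Pp}\varpi_\ell(x)\Sigma .
\end{equation}

\begin{lemma}[Error of the fitted polynomial]\label{lem:fit}
Let $D_s=D(Z_s,\ldots,Z_{s+L})$, and let $\Pi$ be a polynomial on $E$. Suppose that $|\E[D_s\mid\cG_s]-\Pi(Z_s)|\le\varepsilon$ and $\Var(D_s\mid\cG_s)\le B$ on $\{Y_s\in U_\eta\}$. Then
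\[
|\cS_\eta[D_s]-\Pi|_{p,h}\le|\cS_\eta[D_s]-\Pi|_{p,\eta}=\Op\bigl(\varepsilon+\{LB/(n\eta^d)\}^{1/2}\bigr).
\]
\end{lemma}

\begin{proof}
The fit is linear and $\cS_\eta[\Pi(Z_s)]=\Pi$. On polynomials, $|\cdot|_{p,\eta}$ is equivalent to the norm of the coefficient vector in the basis $\psi((\cdot-x)/\eta)$. By \eqref{eq:design}, the response $\E[D_s\mid\cG_s]-\Pi(Z_s)$ contributes $\Op(\varepsilon)$ to this vector. Lemma~\ref{lem:avg}(i) bounds the contribution of $D_s-\E[D_s\mid\cG_s]$.
\end{proof}

Fix weights $w_0,\ldots,w_{R-1}$ with sum one, and define the innovations
\[
\xi_s:=F(Z_{s+1})-P_\Delta F(Z_s),\qquad \bar\xi_s:=\frac1\Delta\sum_{r=0}^{R-1}w_r\xi_{s+r}.
\]
By Lemmas~\ref{lem:short} and~\ref{lem:fit},
\begin{equation}\label{eq:noise}
|\cS_h[\bar\xi_s]|_{p,h}=\Op\bigl((Th^d)^{-1/2}\bigr).
\end{equation}
For a homogeneous constant-coefficient operator $\cQ$ of order at most $p$, put
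\begin{align*}
K_\cQ(u)&:=\{\cQ\psi(0)\}^\top\Sigma^{-1}\psi(u)K(u),\\
\cV(\cQ,\rho_0)&:=\sum_{r,r'=0}^{R-1}w_rw_{r'}\int K_\cQ(u)\,\E K_\cQ\bigl(u+\sqrt{|r-r'|\rho_0}\,G\bigr)\,du,
\end{align*}
where $G\sim\mathcal N(0,a(x,i))$. If $R=1$ or $\rho_0=0$, then $\cV(\cQ,\rho_0)=\int K_\cQ^2$.

The factor $\cV(\cQ,\rho_0)$ is positive whenever $\cQ\ne0$. Indeed, $K_\cQ\ne0$ in that case. Plancherel's identity writes $\cV$ as an integral of the squared modulus of the Fourier transform of $K_\cQ$ against $\sum w_rw_{r'}t^{|r-r'|}$, where $t\in(0,1]$ depends on the frequency. This sum equals one at $t=1$. For $t<1$ it is positive because the matrix $(t^{|r-r'|})$ is positive definite.

\begin{lemma}[Gaussian limit for overlapping innovations]\label{lem:clt}
Suppose that $\rho\to\rho_0<\infty$, or that $R=1$, in which case $\rho_0$ plays no role. If $\cQ$ has order $\kappa'\le p$, then
\[
(Th^d)^{1/2}h^{\kappa'}\cQ\,\cS_h[\bar\xi_s\ee](x,i)\xrightarrow{d}\mathcal N\Bigl(0,\frac{\gamma\,\cV(\cQ,\rho_0)}{\varpi_i(x)}\Bigr).
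\]
\end{lemma}

\begin{proof}
Put $K_s=K_\cQ((Y_s-x)/h)\one_{\{I_s=i\}}$ for $0\le s<N$, and $K_s=0$ otherwise. By Lemma~\ref{lem:avg}(i) and \eqref{eq:design}, we may replace $\widehat\Sigma_{i,h}$ by its limit. After collecting the terms that contain the same innovation, the statistic becomes
\[
\frac1{\varpi_i(x)}\sum_s\frac{\bar K_s\,\xi_s\ee}{(Th^d)^{1/2}}+\op(1),
\qquad \bar K_s:=\sum_{r=0}^{R-1}w_rK_{s-r}.
\]
The weight $\bar K_s$ is $\cG_s$-measurable. The summands are therefore martingale differences, and they are bounded by a multiple of $(Th^d)^{-1/2}$. Their predictable quadratic variation is $(nh^d)^{-1}\sum_s\bar K_s^2\gamma_\Delta(Z_s)$, where $\gamma_\Delta(z):=\Delta^{-1}\Var_z\{F(Z_1)\ee\}$. By Lemma~\ref{lem:short}, $\gamma_\Delta\to\Gamma(F\ee)$ uniformly.

Expand $\bar K_s^2$, shift the index, and discard finitely many boundary terms. By Lemma~\ref{lem:avg}(ii), the average multiplying $w_rw_{r'}$, $r\ge r'$, differs by $\op(1)$ from
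\[
\int K_\cQ(u)\varpi_i(x+hu)\,
\E_{(x+hu,i)}\Bigl[K_\cQ\Bigl(u+\sqrt\rho\,\frac{Y_{r-r'}-Y_0}{\sqrt\Delta}\Bigr)\one_{\{I_{r-r'}=i\}}\gamma_\Delta(Z_r)\Bigr]du .
\]
Under $\Pp_{(x+hu,i)}$, the probability of a switch before time $R\Delta$ tends to zero, and $Z_r\to(x,i)$ in probability. Continuity of $\sigma$ gives $(Y_{r-r'}-Y_0)/\sqrt\Delta\to\sqrt{r-r'}\,G$ in distribution. When $R=1$, only $r=r'=0$ occurs and $\rho$ drops out. By dominated convergence, the quadratic variation tends in probability to $\varpi_i(x)\gamma\cV(\cQ,\rho_0)$. Lemma~\ref{lem:mart} completes the proof.
\end{proof}

\section{Shrinking-mesh recovery of block-generator coefficients}\label{sec:rec}

Fix an integer $R\ge\beta/2$. Let $c_0,\ldots,c_R$ be the forward-difference weights for a first derivative, so that $\sum_rc_r\pi(r)=\pi'(0)$ for every univariate polynomial $\pi$ of degree at most $R$. Explicitly, $c_r=(-1)^{r-1}\binom Rr/r$ for $r\ge1$, and $\sum_rc_r=0$. The weights $w_r:=\sum_{r'>r}c_{r'}$ sum to one. Define
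\begin{equation}\label{eq:D}
D_s:=\frac1\Delta\sum_{r=0}^Rc_rF(Z_{s+r})=\frac1\Delta\sum_{r=0}^{R-1}w_r\{F(Z_{s+r+1})-F(Z_{s+r})\}.
\end{equation}

\subsection{Undelayed recovery and studentization}
Take $N=n-R+1$. The identity $\cL F=\theta JF$ suggests
\[
\widehat\theta:=\cS_h[D_s]\,(JF)^{-1},\qquad \widehat A_k:=\cL_{\widehat\theta}^kf(x,i).
\]

\begin{theorem}[Undelayed recovery central limit theorem]\label{thm:fine}
Suppose Assumptions~\ref{A1}--\ref{A3} hold and $\Delta=O(h^2)$. Then
\[
\widehat A_k-A_k=\Op\bigl(h^{\beta-\kappa}+(Th^{d+2\kappa})^{-1/2}\bigr).
\]
If also $\Delta/h^2\to\rho_0\in[0,\infty)$ and $Th^{2\beta+d}\to0$, then
\[
(Th^{d+2\kappa})^{1/2}(\widehat A_k-A_k)\xrightarrow{d}\mathcal N(0,\sigma_k^2),
\qquad \sigma_k^2:=\frac{\gamma\,\cV(\cP,\rho_0)}{\varpi_i(x)}.
\]
\end{theorem}

\begin{proof}
Put $\varsigma=(Th^d)^{-1/2}$. Since $R\ge l$, expansion \eqref{eq:taylor} gives
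\[
\E[D_s\mid\cG_s]=\cL F(Z_s)+O(\Delta^{\beta/2})=\cL F(Z_s)+O(h^\beta).
\]
The response $D_s-\bar\xi_s=\Delta^{-1}\sum_rw_r(P_\Delta F-F)(Z_{s+r})$ has the same conditional mean and is uniformly bounded. Apply Lemma~\ref{lem:fit} to it, taking for $\Pi$ the Taylor polynomial of $\cL F\in C^\beta$ at $x$ of degree $\lceil\beta\rceil-1\ge2k-2$. For $\cE:=\cS_h[D_s]-\cL F$, we obtain
\[
|\cE-\cS_h[\bar\xi_s]|_{2k-2,h}=\Op(h^\beta+\sqrt\Delta\,\varsigma).
\]
Now $\widehat\theta-\theta=\cE(JF)^{-1}$ and $|JF-\Id|_{2k-2,h}\lesssim h$. Hence \eqref{eq:neumann} and \eqref{eq:noise} yield
\begin{equation}\label{eq:theta1}
\begin{aligned}
|\widehat\theta-\theta-\cS_h[\bar\xi_s]|_{2k-2,h}&=\Op(h^\beta+h\varsigma),\\
|\widehat\theta-\theta|_{2k-2,h}&=\Op(h^\beta+\varsigma).
\end{aligned}
\end{equation}
The last bound tends to zero, so Lemma~\ref{lem:plug} applies with probability tending to one. It gives
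\[
h^\kappa(\widehat A_k-A_k)=h^\kappa\cP\,\cS_h[\bar\xi_s\ee](x,i)+\Op\bigl(h^\beta+(h+\varsigma)\varsigma\bigr).
\]
The rate follows from \eqref{eq:noise}. If $Th^{2\beta+d}\to0$, the remainder is $\op(\varsigma)$, and Lemma~\ref{lem:clt} gives the limit.
\end{proof}

Read estimates of $a(x,i)$ and $q_{i\ell}(x)$ from $\widehat\theta(x,i)$, replacing the estimated diffusion matrix by its positive semidefinite part. Estimate $\varpi_i(x)$ by the first diagonal entry of $\widehat\Sigma_{i,h}$. Let $\widehat\sigma_k^2$ result from substituting these values everywhere in $\sigma_k^2$, with $\rho$ in place of $\rho_0$.

\begin{corollary}[Undelayed studentization]\label{cor:st1}
Suppose $\Delta=O(h^2)$, $Th^{2\beta+d}\to0$, $\gamma>0$, and $\cP\ne0$. Then $\Pp(\widehat\sigma_k^2>0)\to1$ and
\[
(Th^{d+2\kappa})^{1/2}(\widehat A_k-A_k)/\widehat\sigma_k\xrightarrow{d}\mathcal N(0,1).
\]
\end{corollary}

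\begin{proof}
It suffices to consider subsequences on which $\rho$ converges. The substituted values are consistent by \eqref{eq:design} and \eqref{eq:theta1}. The variance is a continuous function of these values and of $\rho_0$, and it is positive at the limit. Apply Slutsky's theorem.
\end{proof}

The condition $\cP\ne0$ always holds for $k=1$. For $k\ge2$ it means $a(x,i)\ne0$ in the ordinary case and $a(x,i)\nabla g(x)\ne0$ in the centered case. If $\Delta=o(h^2)$, the limiting variance does not depend on $R$, so the variance inflation of \cite{fz} does not occur in this range.

\begin{corollary}[Comparison with nonoverlapping second differences]\label{cor:compare}
Assume the hypotheses of the central limit theorem in \cite[Theorem~5.8]{cheng}, with degree $p_0$ and bandwidth $h_0$. Let $\epsilon_n=(n\Delta^3h_0^d)^{-1/2}$ be its error scale. Suppose Assumption~\ref{A1} holds with $\beta\ge6$, as it automatically does with $\beta=6$. If $d\le4$ or $p_0\le\beta-3$, then the choice $h=\max\{\Delta^{1/2},T^{-1/(2\beta+d)}\}$ gives
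\[
\widehat A_2-C_{ij}g(x)=\Op\bigl(\Delta^{(\beta-2)/2}+T^{-(\beta-2)/(2\beta+d)}\bigr)=\op(\epsilon_n).
\]
\end{corollary}

\begin{proof}
The $\Op$ bound follows from Theorem~\ref{thm:fine}, since $\kappa\le2$. Put $d_0=d/(p_0+1)$. Condition \eqref{eq:old} says that $\Delta+h_0^{p_0+1}=o(\epsilon_n)$. Thus $\epsilon_n^{-2}=T\Delta^2h_0^d=o(T\epsilon_n^{2+d_0})$, and so $T^{-1/(4+d_0)}=o(\epsilon_n)$. Under either of the stated conditions,
\[
\frac{2\beta+d}{\beta-2}=2+\frac{4+d}{\beta-2}<4+d_0 .\qedhere
\]
\end{proof}

No additional hypothesis is therefore needed if $d\le4$ or $p_0\le3$. In the remaining cases, the model-level condition given in \cite[Appendix~A]{cheng} for the smoothness assumption of that theorem supplies $\beta=p_0+4$, which suffices.

\subsection{Delayed recovery and studentization}
When $\rho\to\infty$, the temporal bias bound $\Delta^{\beta/2}$ of \eqref{eq:D} exceeds $h^\beta$. We then use the backward equation at a positive time. Part (ii) of the next lemma controls the temporal bias there. Part (iii) will permit a larger bandwidth for all steps after the first.

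\begin{lemma}[Localized backward equation]\label{lem:pde}
Suppose Assumption~\ref{A4} holds and $\beta$ is not an integer. There are row-vector functions $F_t$ on $E$, $0\le t\le1$, with $F_0=F$ and $\partial_tF_t=\cL F_t$ on $U_{2r_0}\times S$, that have the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each fixed $Q\ge1$, $|P_tF-F_t|\lesssim t^Q$ on $U_{r_0}\times S$.
\item $\|F_t\|_{\beta+2}+\|\partial_tF_t\|_\beta\lesssim1$ and $\|\partial_t^{R+1}F_t\|_0\lesssim t^{\beta/2-R}$.
\item Let $0<\Delta\le\tau\le1$, $0<H\le1$, and $v=F_\tau-F_\Delta$. There is a polynomial $\Pi$ on $E$, whose derivatives at $x$ agree with those of $v$ through order $2k$, such that
\[
\sup_{U_H\times S}|v-\Pi|\lesssim H^{\beta+2}(H\Delta^{-1/2}+\tau).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\widetilde\theta(y,\ell)=\chi(y)\theta(y,\ell)+\{1-\chi(y)\}\theta(x,\ell)$. The operator $\tL=\widetilde\theta J$ is uniformly elliptic, has $C^\beta$ coefficients on all of $E$, and agrees with $\cL$ on $U_{2r_0}\times S$. Let $\widetilde P_t$ be its semigroup from Lemma~\ref{lem:schauder}, and set $F_t=\widetilde P_tF$.

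We begin with (ii). We have $\partial_tF_t=\tL F_t=\widetilde P_t\tL F$ and $\tL F\in C^\beta$. By \eqref{eq:analytic}, $\|\partial_tF_t\|_\beta\lesssim1$ and $\|\tL\partial_tF_t\|_\beta\lesssim t^{-1}$. Then \eqref{eq:schauder} gives $\|F_t\|_{\beta+2}\lesssim1$ and $\|\partial_tF_t\|_{\beta+2}\lesssim t^{-1}$. Interpolation in \eqref{eq:holder} yields
\begin{equation}\label{eq:gain}
\|\tL F_t\|_{\beta+1}\lesssim t^{-1/2}.
\end{equation}
Next put $\omega=\tL^lF\in C^{\lambda_0}$. Since $R\ge l$,
\[
\partial_t^{R+1}F_t=\tL^{R+1-l}\widetilde P_t(\omega-\omega_t)+\tL^{R-l}\widetilde P_t\tL\omega_t .
\]
By \eqref{eq:moll} and \eqref{eq:analytic}, both terms are $O(t^{l+\lambda_0/2-R-1})=O(t^{\beta/2-R})$.

For (i), start the process in $U_{r_0}\times S$ and stop it when $X$ leaves $U_{2r_0}$. The map $t\mapsto F_t$ is continuously differentiable in the supremum norm and bounded in $C^{\beta+2}$, so It\^o's formula applies. It shows that the stopped process $F_{t-t'}(X_{t'},\Lambda_{t'})$, $0\le t'\le t$, is a bounded martingale. Hence $|P_tF-F_t|$ is at most a constant times the probability of exit before time $t$. Up to the exit, $a$ and $b$ are bounded. The Burkholder--Davis--Gundy inequality of order $2Q$ bounds this probability by a multiple of $t^Q$.

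For (iii), part (ii) and \eqref{eq:gain} give
\[
\|v\|_{\beta+2}\lesssim1,\qquad\|v\|_\beta\lesssim\tau,\qquad\|\tL v\|_{\beta+1}\lesssim\Delta^{-1/2}.
\]
In particular $\|Jv\|_0\lesssim\tau$, because $\beta>2$. For $|u|\le H$, write $\delta_u\phi=\phi(\cdot+u)-\phi$. Then
\[
\tL\delta_uv=\delta_u\tL v-(\delta_u\widetilde\theta)\,Jv(\cdot+u).
\]
Estimate \eqref{eq:schauder} and the product inequality in \eqref{eq:holder} imply
\begin{align*}
\|\delta_uv\|_{\beta+2}
&\lesssim H\|\tL v\|_{\beta+1}+\|\delta_u\widetilde\theta\|_0\|Jv\|_\beta+\|\delta_u\widetilde\theta\|_\beta\|Jv\|_0+\|v\|_0\\
&\lesssim H\Delta^{-1/2}+\tau .
\end{align*}
Let $\bar v$ be the convolution of $v$ with a rescaled mollifier supported in $\{|u|\le H\}$. Both $v-\bar v$ and $H\nabla\bar v$ are integrals of $\delta_uv$, $|u|\le H$, against measures of bounded total variation. Therefore
\[
\|v-\bar v\|_{\beta+2}+H\|\nabla\bar v\|_{\beta+2}\lesssim H\Delta^{-1/2}+\tau .
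\]
Let $\Pi$ be the sum of the Taylor polynomials at $x$ of $v-\bar v$, of degree $\lfloor\beta\rfloor+2$, and of $\bar v$, of degree $\lfloor\beta\rfloor+3$. Since $2k\le\lfloor\beta\rfloor+2$ and $\lfloor\beta\rfloor+3\le p$, Taylor's theorem proves (iii).
\end{proof}

Fix $c\in(0,1]$ and consider sequences satisfying
\begin{equation}\label{eq:coarse}
h^2\le\Delta\le h^c,\qquad nh^{d+4}/\Delta\to\infty .
\end{equation}
Take a fixed $R\ge\beta/2+\beta(3\beta+9)/c$, and set
\[
M:=\lceil\rho^{c/(6\beta+18)}\rceil,\qquad\tau:=M\Delta,\qquad H:=M^3h,\qquad N:=n-M-R+1 .
\]
The delayed estimator is defined by
\begin{equation}\label{eq:delayed}
\begin{aligned}
\widehat F_\tau&:=F+\cS_h[F(Z_{s+1})-F(Z_s)]+\cS_H[F(Z_{s+M})-F(Z_{s+1})],\\
\widehat\theta^{\,\mathrm{del}}&:=\cS_h[D_{s+M}]\,(J\widehat F_\tau)^{-1},
\qquad
\widehat A_k^{\,\mathrm{del}}:=\cL^k_{\widehat\theta^{\,\mathrm{del}}}f(x,i).
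\end{aligned}
\end{equation}
All three fits use $Z_s$ as the regressor. Near $x$, the field $\widehat\theta^{\,\mathrm{del}}$ is an explicit rational function, so no differential equation has to be solved.

\begin{theorem}[Delayed recovery central limit theorem]\label{thm:coarse}
Suppose Assumptions~\ref{A1}--\ref{A4} and \eqref{eq:coarse} hold, and $\beta$ is not an integer. Then
\[
\widehat A_k^{\,\mathrm{del}}-A_k=\Op\bigl(h^{\beta-\kappa}+(nh^{d+2\kappa+4}/\Delta)^{-1/2}\bigr).
\]
If also $\Delta/h^2\to\infty$ and $nh^{2\beta+d+4}/\Delta\to0$, then
\[
\Bigl(\frac{nh^{d+2\kappa+4}}\Delta\Bigr)^{1/2}(\widehat A_k^{\,\mathrm{del}}-A_k)\xrightarrow{d}\mathcal N(0,\sigma_{k,\mathrm{del}}^2),
\qquad
\sigma_{k,\mathrm{del}}^2:=\frac\gamma{\varpi_i(x)}\int K_{\cP\cA_i}^2 .
\]
\end{theorem}

\begin{proof}
Put $\varsigma=\rho(Th^d)^{-1/2}=(nh^{d+4}/\Delta)^{-1/2}$, which tends to zero.

\emph{Deterministic errors.} Since $\rho\le h^{-2}\le\Delta^{-2/c}$, we have
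\[
M^{3\beta+9}\lesssim\rho^{c/2}\le\min\{\rho^{1/2},\Delta^{-1}\}.
\]
In particular $M\lesssim\rho$, $\tau+H\lesssim\Delta^{1/2}$, and $N/n\to1$. The choices of $M$, $H$, and $R$ give
\begin{align}
H^{\beta+2}(H\Delta^{-1/2}+\tau)&=h^{\beta+2}(M^{3\beta+9}\rho^{-1/2}+M^{3\beta+7}\Delta)\lesssim h^{\beta+2},\label{eq:b1}\\
\Delta^R\tau^{\beta/2-R}&=h^\beta\rho^{\beta/2}M^{\beta/2-R}\le h^\beta.\label{eq:b2}
\end{align}
Because $h\ge\Delta^{1/c}$, Lemma~\ref{lem:pde}(i) with large $Q$ also gives
\begin{equation}\label{eq:b3}
|P_tF-F_t|\lesssim\Delta h^{\beta+2}\quad\text{on }U_{r_0}\times S,\qquad t\le\tau+R\Delta .
\end{equation}

\emph{The solution at time $\tau$.} The first response in \eqref{eq:delayed} equals $\xi_s+(P_\Delta F-F)(Z_s)$. Apply Lemma~\ref{lem:fit} to the second summand, with $B=0$ and the Taylor polynomial of $F_\Delta-F$ of degree $\lfloor\beta\rfloor+2$. By Lemma~\ref{lem:pde}(ii) and \eqref{eq:b3}, we may take $\varepsilon\lesssim h^{\beta+2}$.

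The second response has conditional mean $(P_\tau F-P_\Delta F)(Z_s)$. Its conditional variance is $O(M\Delta)$ by Lemma~\ref{lem:short}. Apply Lemma~\ref{lem:fit} with $\eta=H$, $L=M$, and the polynomial of Lemma~\ref{lem:pde}(iii). By \eqref{eq:b1} and \eqref{eq:b3}, we again have $\varepsilon\lesssim h^{\beta+2}$. The stochastic term has order
\[
\{M^2\Delta/(nH^d)\}^{1/2}=M^{1-3d/2}h^2\varsigma\le M^{-1/2}h^2\varsigma .
\]
Combining the two fits, and using \eqref{eq:noise} with a single weight, we get
\begin{equation}\label{eq:Fhat}
\begin{aligned}
h^{-2}|\widehat F_\tau-F_\tau-\cS_h[\xi_s]|_{2k,h}&=\Op(h^\beta+M^{-1/2}\varsigma),\\
h^{-2}|\cS_h[\xi_s]|_{2k,h}&=\Op(\varsigma).
\end{aligned}
\end{equation}

\emph{The time derivative.} Taylor's theorem at time $\tau$ and Lemma~\ref{lem:pde}(ii) give, on $U_{r_0}\times S$,
\[
\frac1\Delta\sum_{r=0}^Rc_rF_{\tau+r\Delta}=\cL F_\tau+O(\Delta^R\tau^{\beta/2-R}).
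\]
By \eqref{eq:b2} and \eqref{eq:b3}, it follows that $\E[D_{s+M}\mid\cG_s]=\cL F_\tau(Z_s)+O(h^\beta)$ when $Y_s\in U_h$. The function $\cL F_\tau$ is bounded in $C^\beta$ near $x$. By \eqref{eq:D} and Lemma~\ref{lem:short}, the conditional variance of $D_{s+M}$ is $O(1/\Delta)$. Lemma~\ref{lem:fit} with $L=M+R$ now yields
\begin{equation}\label{eq:Dhat}
|\cS_h[D_{s+M}]-\cL F_\tau|_{2k-2,h}=\Op(h^\beta+M^{1/2}\rho^{-1}\varsigma)=\Op(h^\beta+M^{-1/2}\varsigma).
\end{equation}

\emph{Inversion.} By Lemma~\ref{lem:pde}(ii), $JF_\tau(x,\ell)=\Id+O(\tau)$, and the derivatives of $JF_\tau$ are bounded through order $2k-2$. With \eqref{eq:Fhat}, this gives
\[
|J\widehat F_\tau-\Id|_{2k-2,h}=\Op(\tau+h+\varsigma).
\]
So $J\widehat F_\tau$ is invertible near $x$ with probability tending to one. On this event,
\[
(\widehat\theta^{\,\mathrm{del}}-\theta)J\widehat F_\tau=\{\cS_h[D_{s+M}]-\cL F_\tau\}-\cL(\widehat F_\tau-F_\tau).
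\]
Insert \eqref{eq:Fhat} and \eqref{eq:Dhat}, replace $\cL$ by $\cA$ in the last term using \eqref{eq:freeze} with $\vartheta=\theta$, and apply \eqref{eq:neumann}. With $\iota:=M^{-1/2}+\tau+h+\varsigma$, the result is
\begin{equation}\label{eq:theta2}
\begin{aligned}
|\widehat\theta^{\,\mathrm{del}}-\theta+\cA\,\cS_h[\xi_s]|_{2k-2,h}&=\Op(h^\beta+\iota\varsigma),\\
|\widehat\theta^{\,\mathrm{del}}-\theta|_{2k-2,h}&=\Op(h^\beta+\varsigma).
\end{aligned}
\end{equation}
Lemma~\ref{lem:plug} and $\Delta=\rho h^2$ therefore give
\[
h^\kappa(\widehat A_k^{\,\mathrm{del}}-A_k)=-\rho\,h^{\kappa+2}\cP\cA_i\,\cS_h[\Delta^{-1}\xi_s\ee](x,i)+\Op(h^\beta+\iota\varsigma).
\]
The first term is $\Op(\varsigma)$ and $\iota=O(1)$, which proves the rate. Under the additional conditions, $M\to\infty$ and $h^\beta=o(\varsigma)$, so the remainder is $\op(\varsigma)$. The single-weight case of Lemma~\ref{lem:clt}, with $\cQ=\cP\cA_i$, gives the limit.
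\end{proof}

Define $\widehat\sigma_{k,\mathrm{del}}^2$ by the same substitution as before, now using $\widehat\theta^{\,\mathrm{del}}(x,i)$.

\begin{corollary}[Delayed studentization]\label{cor:st2}
Assume all conditions of Theorem~\ref{thm:coarse}, together with $\gamma>0$ and $\cP\ne0$. Then $\Pp(\widehat\sigma_{k,\mathrm{del}}^2>0)\to1$ and
\[
(nh^{d+2\kappa+4}/\Delta)^{1/2}(\widehat A_k^{\,\mathrm{del}}-A_k)/\widehat\sigma_{k,\mathrm{del}}\xrightarrow{d}\mathcal N(0,1).
\]
\end{corollary}

\begin{proof}
Ellipticity gives $\cP\cA_i\ne0$, so $\sigma_{k,\mathrm{del}}^2>0$. Its estimator is consistent by \eqref{eq:design} and \eqref{eq:theta2}, and Slutsky's theorem applies.
\end{proof}

\section{Minimax optimality}\label{sec:minimax}

Let $\mathcal M$ be the class of models satisfying Assumptions~\ref{A1}--\ref{A4} with given $(\beta,r_0,C_0)$. Put
\[
h_*:=\max\bigl\{T^{-1/(2\beta+d)},\,(\Delta/n)^{1/(2\beta+d+4)}\bigr\}.
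\]
This is the unique solution of
\begin{equation}\label{eq:balance}
h^\beta=\max\{1,\Delta/h^2\}\,(Th^d)^{-1/2}.
\end{equation}
The two expressions in $h_*$ coincide at $\Delta=T^{-2/(2\beta+d)}$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $\Delta\to0$ and $T\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose either that $\Delta=O(T^{-2/(2\beta+d)})$, or that $\beta$ is not an integer and $\Delta\le n^{-c}$ for some $c\in(0,1]$. Then there is an estimator of $A_k$ whose error is $\Op(h_*^{\beta-\kappa})$ uniformly over $\mathcal M$.
\item Suppose either that $g(x)\ne0$, or that the target is centered and $\nabla g(x)\ne0$. If $C_0$ is sufficiently large, there is $c_*>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widetilde A}\ \sup_{\mathcal M}\ \Pp\bigl(|\widetilde A-A_k|\ge c_*h_*^{\beta-\kappa}\bigr)\ge\frac14,
\]
where the infimum is over all estimators based on $Z_0,\ldots,Z_n$.
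\end{enumerate}
\end{theorem}

\begin{proof}
Take $h=h_*$ throughout. In the first case of (i), apply Theorem~\ref{thm:fine}. In the second, use $\widehat A_k$ when $\Delta\le h^2$ and $\widehat A_k^{\,\mathrm{del}}$ otherwise. Since $h\ge1/n$, we have $\Delta\le h^c$. Theorems~\ref{thm:fine} and~\ref{thm:coarse} apply along the two subsequences, and \eqref{eq:balance} gives the rate.

For (ii) we use the two-point method \cite[Ch.~2]{tsybakov}.

\emph{The two models.} Let $dX_t=-X_t\,dt+\sqrt2\,dW_t$ in every regime, so that $\cA_i$ is the Laplacian. Denote the semigroup of $X$ by $\mathcal O_t$ and its standard Gaussian invariant density by $\mu$. At the rings of an independent unit-rate Poisson clock, redraw the regime from a probability vector $\pi(X_t)$. This is model \eqref{eq:model} with $q_{\ell\ell'}=\pi_{\ell'}-\one_{\{\ell=\ell'\}}$.

Since $\cP\ne0$, there is $\phi_0\in C_c^\infty(\R^d)$ with $\cP\cA_i^2\phi_0(0)=1$. Fix $j'\ne j$ and a small $\epsilon>0$, and put
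\[
\zeta(y)=\epsilon h^\beta(\cA_i^2\phi_0)\Bigl(\frac{y-x}h\Bigr),\qquad
\pi^0_\ell=\frac1m,\qquad
\pi^1_\ell=\frac1m+\zeta\,(\one_{\{\ell=j\}}-\one_{\{\ell=j'\}}).
\]
Then $\|\zeta\|_\beta\lesssim\epsilon$, and $\pi^1_\ell\ge1/(2m)$ for large $n$. Assumptions~\ref{A1} and~\ref{A4} hold for large $C_0$.

Running $X$ and the clock on the whole time axis gives a stationary version of the process. By conditioning on the last ring and using reversibility of $X$, we find its densities
\begin{equation}\label{eq:inv}
\varpi_\ell=\mu\int_0^\infty e^{-t}\mathcal O_t\pi_\ell\,dt .
\end{equation}
They are continuous and lie between $\mu/(2m)$ and $\mu$, which gives Assumption~\ref{A3}.

For Assumption~\ref{A2}, take $V=1+|y|^2$ and $|\phi|\le V$. Separating the event that the clock has not rung, we write
\[
P_t\phi(y,\ell)=e^{-t}\mathcal O_t\{\phi(\cdot,\ell)\}(y)+\phi_t(y),
\]
where $\phi_t$ does not depend on $\ell$ and $|\phi_t|\le\mathcal O_tV\lesssim V$. Apply $P_t$ once more. Exponential $V$-ergodicity of the Ornstein--Uhlenbeck process gives $P_{2t}\phi=\int\phi_t\mu+O(e^{-c't}V)$, with $c'>0$ and constants independent of $\pi$. Integration against $\nu$ shows that $\nu(\phi)=\int\phi_t\mu+O(e^{-c't})$. Thus both models belong to $\mathcal M$.

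\emph{Separation.} Mark the two models by superscripts. The function $(\theta^1-\theta^0)\ee$ equals $g(x)\zeta$ in the ordinary case and $\zeta$ in the centered case. Also $\cP\zeta(x)=\epsilon h^{\beta-\kappa}$ and $|\theta^1-\theta^0|_{2k-2,h}\lesssim\epsilon h^\beta$. Lemma~\ref{lem:plug} gives
\begin{equation}\label{eq:sep}
|A_k^1-A_k^0|\gtrsim\epsilon h^{\beta-\kappa}\qquad\text{for large }n.
\end{equation}

\emph{Information.} Given $Z_0$, the variable $Y_1$ has the same law in both models. Conditioning on the last ring in $[0,\Delta]$ yields
\[
\Pp(I_1=\ell\mid Z_0,Y_1)=e^{-\Delta}\one_{\{I_0=\ell\}}+\int_0^\Delta e^{t-\Delta}\E[\pi_\ell(X_t)\mid X_0,X_\Delta]\,dt .
\]
In model $0$, these probabilities are at least $\Delta/(2m)$ for small $\Delta$. In model $1$, those for $j$ and $j'$ change by $\pm\Xi$, where
\[
\Xi:=\int_0^\Delta e^{t-\Delta}\E[\zeta(X_t)\mid X_0,X_\Delta]\,dt .
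\]
Let $\mathrm{KL}$ be the Kullback--Leibler divergence of the sample law in model $1$ from that in model $0$. Use the chain rule, bound each term by the corresponding chi-square divergence, and treat the initial law by \eqref{eq:inv}. This gives
\[
\mathrm{KL}\le2m\|\zeta\|_0^2+\frac{4mn}\Delta\,\E\Xi^2 .
\]

Given $(X_0,X_\Delta)$, the variable $X_t$ is Gaussian with covariance $v_t\Id$, where
\[
v_t=\frac{(1-e^{-2t})(1-e^{-2(\Delta-t)})}{1-e^{-2\Delta}}\asymp\min\{t,\Delta-t\}.
\]
Its conditional mean has law $\mathcal N(0,(1-v_t)\Id)$, whose density is uniformly bounded for small $\Delta$. If $\mu_v$ denotes the density of $\mathcal N(0,v\Id)$, it follows that
\[
\bigl\|\E[\zeta(X_t)\mid X_0,X_\Delta]\bigr\|_{L^2(\Pp)}
\lesssim\|\zeta*\mu_{v_t}\|_{L^2(\R^d)}
\lesssim\epsilon h^{\beta+d/2}\min\{1,h^4/v_t^2\}.
\]
The last step is Young's inequality. For the second bound in the minimum, first move $\cA_i^2$ onto $\mu_{v_t}$ and use $\|\cA_i^2\mu_v\|_{L^1}\lesssim v^{-2}$. Minkowski's inequality now gives
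\[
(\E\Xi^2)^{1/2}\lesssim\epsilon h^{\beta+d/2}\min\{\Delta,h^2\}.
\]
By \eqref{eq:balance},
\[
\mathrm{KL}\lesssim\epsilon^2h^{2\beta}+\epsilon^2\,\frac{Th^{2\beta+d}}{\max\{1,\Delta/h^2\}^2}\lesssim\epsilon^2 .
\]
Choose $\epsilon$ so that $\mathrm{KL}\le1/2$. By Pinsker's inequality, the total variation distance between the sample laws is at most $1/2$. In one of the two models, any estimator therefore errs by at least half the separation \eqref{eq:sep} with probability at least $1/4$.
\end{proof}

The central limit theorems require undersmoothing, but its cost can be made arbitrarily small.

\begin{corollary}[Confidence intervals at every polynomial mesh]\label{cor:ci}
Let $\beta$ be noninteger, $T\to\infty$, and $\Delta\le n^{-c}$ for some $c\in(0,1]$. For every sequence $\lambda_n\to\infty$, there are intervals for $A_k$ with the following property. In each model of $\mathcal M$ with $\gamma>0$ and $\cP\ne0$, their coverage tends to the nominal level and their length is $\Op(\lambda_nh_*^{\beta-\kappa})$.
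\end{corollary}

\begin{proof}
Let $L_n\to\infty$. If $\Delta\le(h_*/L_n)^2$, use the undelayed estimator with $h=h_*/L_n$, so that $\rho\le1$. Otherwise use the delayed estimator with $h=h_*/L_n^2$, so that $\rho\ge L_n^2$. By \eqref{eq:balance}, the noise level $\varsigma=\max\{1,\rho\}(Th^d)^{-1/2}$ lies between $h_*^\beta$ and $L_n^{d+4}h_*^\beta$. In particular $h^\beta=o(\varsigma)$. If $L_n$ grows slowly enough, then $\varsigma\to0$, $h\ge1/n$, and $L_n^{2\kappa+d+4}\le\lambda_n$. Corollaries~\ref{cor:st1} and~\ref{cor:st2} apply along the two subsequences, and the normal intervals have length $\Op(h^{-\kappa}\varsigma)$.
\end{proof}

\section{A two-regime example}

Consider the model of \cite[Section~6]{cheng}. It has $d=1$, drifts $-y$ and $-2y$, diffusion coefficients $1$ and $1.5$, and
\[
q_{12}(y)=0.55+0.25\tanh y,\qquad q_{21}(y)=0.45-0.20\tanh y .
\]
Assumptions~\ref{A2} and~\ref{A3} are verified there, and Assumptions~\ref{A1} and~\ref{A4} hold for every $\beta$.

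Take the target $C_{12}1(0)$ and $\Delta=n^{-t}$. Under \eqref{eq:old}, the error exponent of the nonoverlapping estimator is at most $\min\{t,(1-3t)/2\}$, whatever the polynomial degree. Using only $\beta=13/2$, Theorem~\ref{thm:minimax} gives the exponent $\min\{9(1-t)/28,(1+t)/4\}$. Table~\ref{tab:rates} compares the two. As $\beta$ increases, the latter exponent approaches $(1-t)/2$, which corresponds to $T^{-1/2}$.

\begin{table}[ht]
\centering
\caption{Theoretical exponents $r$ in the error order $n^{-r}$ for $C_{12}1(0)$ when $\Delta=n^{-t}$. A dash means that \eqref{eq:old} cannot hold.}\label{tab:rates}
\begin{tabular}{lccccc}
\toprule
$t$&$1/16$&$1/8$&$1/5$&$1/3$&$1/2$\\
\midrule
\cite[Theorem~5.8]{cheng}, at most&$1/16$&$1/8$&$1/5$&--&--\\
Theorem~\ref{thm:minimax}, $\beta=13/2$&$17/64$&$9/32$&$9/35$&$3/14$&$9/56$\\
\bottomrule
\end{tabular}
\end{table}

For the probe $g(y)=y$, the target $C_{12}g(0)=q_{12}'(0)=0.25$ is exactly the cross-gradient interaction. Its limit in \cite[Theorem~5.8]{cheng} is degenerate. Here it is a centered target with $\kappa=1$, $\cP=\partial_y$, and $\gamma=0.55$, so Corollary~\ref{cor:ci} gives asymptotically exact intervals for it.

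\section{Discussion}

At the optimal bandwidth, each further order of the hierarchy costs two spatial derivatives and no power of the mesh. The minimax rate depends only on $T$ as long as $\Delta\lesssim T^{-2/(2\beta+d)}$. Beyond that threshold, diffusion within one step blurs the position at which a switch occurred, and the noise level is multiplied by $\Delta/h^2$. Our estimators use the form of the generator but no parametric model, so they can serve as benchmarks for the coefficients implied by a parametric fit.

Some limitations remain. The coarse-mesh upper bound needs local ellipticity, noninteger $\beta$, and polynomial decay of $\Delta$, whereas the lower bound holds for every shrinking mesh. The difference order $R$ in the delayed estimator is large and has not been tuned for finite samples. Optimality is proved for rates, not constants, and only for the probes in Theorem~\ref{thm:minimax}(ii). Adaptation to unknown $\beta$ is not addressed.

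\appendix
\section{Auxiliary limit and regularity results}

\subsection{A martingale central limit theorem}
The following is the bounded-increment, constant-variance case of \cite[Corollary~3.1]{hallheyde}.

\begin{lemma}\label{lem:mart}
Consider a martingale-difference array whose entries in row $n$ are bounded by a deterministic sequence tending to zero. If the row sums of the conditional variances converge in probability to a constant $\sigma^2\ge0$, then the row sums converge in distribution to $\mathcal N(0,\sigma^2)$.
\end{lemma}

\subsection{H\"older and semigroup estimates}
For noninteger $\beta$ we use the product and interpolation inequalities \cite[Appendix~A]{hormander}
\begin{equation}\label{eq:holder}
\|\phi_1\phi_2\|_\beta\lesssim\|\phi_1\|_0\|\phi_2\|_\beta+\|\phi_1\|_\beta\|\phi_2\|_0,
\qquad
\|\phi\|_{\beta+1}^2\lesssim\|\phi\|_\beta\|\phi\|_{\beta+2}.
\end{equation}
Let $BUC$ be the space of bounded uniformly continuous functions on $E$.

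\begin{lemma}\label{lem:schauder}
Let $\tL=\widetilde\theta J$ be uniformly elliptic, with $\widetilde\theta\in C^\beta$ on $E$ and $\beta$ noninteger. On the domain
\[
\mathcal D=\Bigl\{\phi\in BUC\cap\bigcap_{r<\infty}W^{2,r}_{\mathrm{loc}}:\tL\phi\in BUC\Bigr\},
\]
it generates a strongly continuous analytic semigroup $\widetilde P_t$ on $BUC$. For noninteger $\lambda\in(0,\beta]$,
\begin{align}
\|\phi\|_{\lambda+2}&\lesssim\|\tL\phi\|_\lambda+\|\phi\|_0&&\text{if }\phi\in\mathcal D,\ \tL\phi\in C^\lambda,\label{eq:schauder}\\
\|\tL^r\widetilde P_t\phi\|_\lambda&\lesssim t^{-r}\|\phi\|_\lambda&&\text{if }0<t\le1,\ r=0,1,\ldots,\label{eq:analytic}
\end{align}
and \eqref{eq:analytic} also holds for $\lambda=0$. The constants depend on the operator only through $\|\widetilde\theta\|_\beta$ and the ellipticity constant.
\end{lemma}

\begin{proof}
For a scalar operator, the generation theorem and the identity $(BUC,\mathcal D)_{\lambda/2,\infty}=C^\lambda$, $\lambda\in(0,2)\setminus\{1\}$, are in \cite[Section~3.1]{lunardi}. Estimate \eqref{eq:schauder} is interior Schauder regularity \cite[Chapters~6 and~9]{gt}, applied on all unit balls. The coupling between regimes is a bounded operator on $BUC$, so it preserves analyticity and the domain. It has order zero, so \eqref{eq:schauder} extends to the system by bootstrapping the scalar estimate and absorbing the coupling by interpolation.

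Analyticity gives \eqref{eq:analytic} for $\lambda=0$. Since $\tL^r\widetilde P_t$ commutes with $\tL$, the same bound holds in the graph norm of $\mathcal D$. Interpolation gives it for $\lambda\in(0,2)\setminus\{1\}$. Finally, \eqref{eq:schauder} implies
\[
\|\tL^r\widetilde P_t\phi\|_{\lambda+2}\lesssim\|\tL^r\widetilde P_t\tL\phi\|_\lambda+\|\tL^r\widetilde P_t\phi\|_0,
\]
which carries \eqref{eq:analytic} from $\lambda$ to $\lambda+2$.
\end{proof}

\end{document}
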